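Claude

*Autonomous unpublished manuscript*

Article

# Correntropy-Based Constructive Training of Deep Threshold Cascades: A Polynomial-Time Depth Separation

**Abstract:** A constructive network freezes each hidden node after training it, so every later node inherits its errors. In this paper, we prove that such training can nevertheless exploit a depth that is nearly equal to the number of nodes. The targets are sums of the first $n$ binary digits of an unknown affine feature of the input, with alternating signs and non-increasing weights. The feature is uniformly distributed and independent of the remaining directions, which have bounded kurtosis. The noise is symmetric and unimodal, with no moment condition, and the Gaussian kernel is sufficiently wide. We prove that the greedy correntropy rule, applied to a cascade of hard-threshold nodes, recovers all $n$ hidden nodes of such a target. The sample size is polynomial in $n$, the dimension and the inverse signal level. A variant based on weighted least squares does the same with polynomially many real arithmetic operations. Both results tolerate inverse-polynomial perturbations of the model. For equal weights, in contrast, a threshold or ReLU network with polynomially many nodes, unrestricted weights and $o(n/\log n)$ layers explains only a vanishing fraction of the variance of the target.

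**Keywords:** correntropy; constructive network; cascade network; depth separation; non-Gaussian noise; compact architecture

## 1. Introduction

Constructive algorithms replace the training of a large network by the training of one node at a time. Fahlman and Lebiere [1] connected each new node to all earlier nodes, so that a network with $n$ nodes has $n$ hidden layers. Kwok and Yeung [2] proved convergence for several node objectives under the mean square error. To resist impulsive noise, Nayyeri et al. trained the nodes by correntropy, first in a cascade [3] and then in a single hidden layer [4]. The experiments in [4] compare the sizes of these two architectures. This raises a basic question: how much depth can a network use if it is trained greedily and its nodes are frozen?

The expressive value of depth is well understood. Telgarsky [5] gave deep networks that much shallower ones cannot approximate without exponentially many nodes. Whether training can find such networks is much less clear. Malach and Shalev-Shwartz [6] and Malach et al. [7] proved that gradient descent fails on natural examples of this type. Positive results are known for small depths [8,9]. Recently, Ren, Wang and Lee [10] gave an algorithmic separation between constant and logarithmic depth.

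Freezing creates a further obstacle, and Allen-Zhu and Li [11] argued that deep training needs to correct its earlier layers. The obstacle is severe for the targets of this paper. A shift of $2^{-k}$ in one parameter changes the target at the levels beyond $k$, whereas the first node is fitted only to inverse-polynomial accuracy. A direct perturbation bound multiplies the error at every level. We show that the errors only add.

In summary, the results are as follows. They concern hard-threshold nodes and the model of Section 2.3.

1. The greedy correntropy rule recovers a target of depth $n$ with exactly $n$ nodes, from polynomially many samples (Theorem 3). The noise may have no mean.
2. An algorithm made of weighted least squares steps and a line search gives the same result in polynomial time, counted in real arithmetic operations (Theorem 4). Neither rule uses the form of the target.
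3. For equal weights, a threshold or ReLU network with $D$ hidden layers needs $2^{\Omega(n/D)}-1$ nodes to explain a constant fraction of the variance, whatever its weights (Theorem 5).

To the best of our knowledge, this is the first separation, with a polynomial-time training guarantee, from networks of every depth $o(n/\log n)$.

Section 2 defines the model, and Section 3 describes the closest earlier results. Section 4 presents the training rules and their analysis. Section 5 compares the trained network with shallower ones, and Section 6 concludes. The proofs are given in Appendix A.

## 2. Mathematical Notations, Definitions and Preliminaries

We write $|\cdot|$ for the Euclidean norm and set $\operatorname{sgn}0=1$. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants.

### 2.1. Correntropy and Noise

Labels are measured in units of the kernel width, so the kernel is $K(t)=e^{-t^2/2}$. The correntropy of a predictor $p$ is
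$$V(p)=E\,K(y-p(x)).$$
Its sample average is $\hat V(p)$, and its supremum over all measurable $p$ is $V_{\max}$. Samples are independent and identically distributed.

The noise has the form $\xi=RU$, where $U$ is uniform on $[-1,1]$ and $R\ge0$ is independent of $U$. These are the symmetric unimodal laws. Put
$$\alpha=E\,e^{-R^2/2}\in(0,1],\qquad \kappa(t)=E\,K(t+\xi).$$
Cauchy noise is included. The impulsive noise $0.95N(0,10^{-4})+0.05N(0,10)$ used in [4] has $\alpha>0.94$.

### 2.2. Network Structure

For $x\in\mathbb R^d$, the $L$-th node of a threshold cascade and the network output are
$$g_L=\operatorname{sgn}u_L,\qquad u_L\in\mathcal U_L=\operatorname{span}\{1,x_1,\dots,x_d,g_1,\dots,g_{L-1}\},\qquad f_L=\sum_{j\le L}\beta_jg_j .$$
We start from $f_0=0$. Once $u_L$ and $\beta_L$ are chosen, they are never changed.

### 2.3. Targets and Data

**Definition 1.** Under the *reference law* $P_0$, the input $x$ is an unknown invertible affine image of $(s,v)$. Here $s$ is uniform on $[-1,1]$. The vector $v\in\mathbb R^{d-1}$ is independent of $s$, has mean zero and identity covariance, and satisfies $E(\zeta\cdot v)^4\le9|\zeta|^4$ for all $\zeta$. Let
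$$s_1=s,\qquad r_j=\operatorname{sgn}s_j,\qquad s_{j+1}=r_j-2s_j .$$
The *target* is
$$f=\sum_{j=1}^na_jr_j,\qquad a_1\ge\dots\ge a_n>0,\qquad \sum_ja_j\le\frac{\sqrt\alpha}{8}.$$
A *signal level* is any number $\lambda$ with $0<\lambda\le\alpha a_n/5$.

The bound on $\sum a_j$ says that the kernel is wide enough. The number $(-1)^{j-1}r_j$ is the $j$-th binary digit of $(s+1)/2$, written as $\pm1$, and $f$ is a threshold cascade with $n$ nodes. The map $s_j\mapsto s_{j+1}$ sends each half of $[-1,1]$ affinely onto the whole interval. Hence the $r_j$ are independent fair signs, and $s_L$ is uniform and independent of $r_1,\dots,r_{L-1}$. Expectation under $P_0$ is denoted by $E_0$.

**Definition 2.** A law of $(x,y)$ has *defect* at most $\rho$ if $x$ has a density $\omega$ with respect to $P_0$ and, almost everywhere,
$$|\omega(x)-1|\le\rho,\qquad \sup_t\big|E[K(y-t)\mid x]-\kappa(f(x)-t)\big|\le\rho .$$

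The model $x\sim P_0$, $y=f(x)+\xi$, with independent noise, has defect zero. Defect $\rho$ allows, for example, any measurable change of the target by at most $\rho/2$, together with arbitrary input-dependent outliers of conditional probability at most $\rho/2$.

**Definition 3.** A cascade with $n$ nodes *$\varepsilon$-recovers* $f$ if
$$P_0(g_j\ne r_j\text{ for some }j\le n)\le\varepsilon,\qquad \max_j|\beta_j-a_j|\le5\sqrt{(\rho+\varepsilon)/\alpha}.$$

## 3. Previous Work

### 3.1. The Constructive Networks in [2–4]

These methods train a node in two phases. In [4], the input side maximizes $V(f_{L-1}+k_Lg)$ over nodes $g$, for a given scale $k_L$. The output side then maximizes $V(f_{L-1}+\beta g_L)$ over $\beta$. On data, both phases are carried out by reweighted least squares. The convergence statements in [2–4] are asymptotic and rest on the density of the span of the nodes. They do not show an advantage of depth, and we do not use them.

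### 3.2. Depth and Trainability [6,7,10]

The authors in [6] studied fractal distributions. They proved that gradient descent fails when the signal lies only at the finest scales, and their experiments suggested that signal at coarse scales helps. The authors in [7] showed that learnability by gradient descent requires weak approximability by a three-layer network. Our targets agree with these findings, because every level carries an inverse-polynomial part of the signal. The same idea underlies the staircase functions of Abbe et al. [12].

The closest result is Theorem 4.1 of [10]. It gives functions on $\{\pm1\}^d$ that are learned at depth $O(\log d)$, while constant-depth networks satisfying an additional assumption have constant error. Our lower bound reaches depth $o(n/\log n)$ and places no restriction on the weights. The two results are not nested: the inputs in [10] are Boolean, whereas our targets oscillate exponentially often along a real direction.

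## 4. Proposed Method

### 4.1. Preliminaries

Two classical results are used.

**Theorem 1** (Vapnik–Chervonenkis; [13], Theorem 12.5). *If a class of sets cuts out at most $M$ subsets of any $N$ points, then the empirical probabilities of its members on $N$ samples are all within $\tau$ of the true ones, except with probability at most $8Me^{-N\tau^2/32}$.*

**Theorem 2** (Erdős [14]). *A sum of $k$ independent fair signs, with coefficients of modulus at least $a$, falls in a given open interval of length $2a$ with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}$.*

### 4.2. Objective Function for Training the New Node

We use the two problems of [4] with $k_L=1/4$ and cascade inputs:
$$\max_{u\in\mathcal U_L}\hat V\big(f_{L-1}+\tfrac14\operatorname{sgn}u\big),\qquad \max_{\beta\in\mathbb R}\hat V(f_{L-1}+\beta g_L).\tag{1}$$
Define the transformed residual
$$H=\tfrac12\Big[K\big(y-f_{L-1}(x)-\tfrac14\big)-K\big(y-f_{L-1}(x)+\tfrac14\big)\Big].\tag{2}$$
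For $g=\pm1$, the quantity $K(y-f_{L-1}-g/4)-Hg$ does not depend on $g$. Thus, the input side maximizes the correlation of the node with $H$.

### 4.3. Convergence Analysis

Fix $L\le n$ and an arbitrary frozen cascade with $L-1$ nodes. Its errors are measured by
$$B=\{x:g_j\ne r_j\text{ for some }j<L\},\qquad b=P_0(B),\qquad \theta=2\rho+\sum_{j<L}|\beta_j-a_j| .$$
Let $\hat s_1=s$, $\hat s_{j+1}=g_j-2\hat s_j$ and $\hat s=\hat s_L$. Define
$$\hat q=(1,g_1,\dots,g_{L-1},v),\qquad q=(1,r_1,\dots,r_{L-1},v).$$
Outside $B$, we have $(\hat s,\hat q)=(s_L,q)$. The functions $\hat s$ and $\hat q$ span $\mathcal U_L$. We say that $u$ has *offset* $z$ if
$$u=\gamma(\hat s-z\cdot\hat q)\quad\text{for some }\gamma>0 .$$
A node with offset zero equals $r_L$ outside $B$, however inaccurate the weights of the earlier nodes are.

Write $\sum_{j\ge L}a_jr_j=F_L(s_L)$, and put
$$T(t)=\tfrac12\big[\kappa(t-\tfrac14)-\kappa(t+\tfrac14)\big],\qquad m(t)=T(F_L(t))\,\mathbf 1_{|t|\le1},\qquad \Lambda(t)=\int_0^tm .$$
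The function $m$ is odd almost everywhere, so $\Lambda$ is even. When $b=\theta=0$, the number $\Lambda(t)$ is the correntropy lost by moving the threshold from $0$ to $t$. The first lemma shows that the objective has a corner at the correct threshold.

**Lemma 1.** *There is $\ell\ge\lambda$ such that $\ell t\le\Lambda(t)\le\min\{3\ell t,\Lambda(1)\}$ for $0\le t\le1$.*

The second lemma shows that the frozen errors cannot concentrate near that threshold. Here $E_q$ denotes expectation over $q$ under $P_0$.

**Lemma 2.** *For each $q$, the values of $\hat s$ on $\{|s|\le1,\ \hat q=q\}$ form an interval $I_q$, possibly empty. Each $t\in I_q$ corresponds to one input $x(t,q)$, and for integrable $\Theta$,*
$$E_0\Theta(x)=E_q\,\frac12\int_{I_q}\Theta(x(t,q))\,dt.\tag{3}$$
*The input $x(t,q)$ lies outside $B$ if $|t|<1$ and inside $B$ if $|t|>1$. Call $q$ good if $I_q\supset[-\frac12,\frac12]$, and bad otherwise. Then $q$ is bad with probability at most $4b$.*

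Together, the lemmas show that the frozen errors change the slopes at the corner only slightly, so its position does not move. The stability of such corners is familiar from threshold regression [15]. Here it is maintained through $n$ levels.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. In the model of Definitions 1 and 2, let $\rho\le c_0\lambda^8$, $0<\varepsilon\le c_0\lambda^8$, $0<\delta<1$ and $\tau=c_0\lambda\varepsilon/n$. Take one sample of size*
$$N\ge C\,\frac{n(n+d)}{\tau^2}\log\frac{nd}{\tau\delta}.$$
*With probability at least $1-\delta$, every run that solves the problems (1) up to an additive error $\tau$ $\varepsilon$-recovers $f$ with its first $n$ nodes, and*
$$V(f_n)\ge V_{\max}-17n(\rho+\varepsilon)/\alpha.\tag{4}$$

**Remark 1.** The permitted defect does not depend on $\varepsilon$. The hidden nodes are therefore recovered to any accuracy even when the model is slightly wrong.

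### 4.4. Learning in Polynomial Time

The first problem in (1) is a search over halfspaces with up to $n+d$ parameters. We now replace it by closed-form steps.

For a batch of samples, let $X$ be the matrix with rows $(1,x_i,g_1(x_i),\dots,g_{L-1}(x_i))$, and let $\mathbf H$ be the vector of the values (2). For a diagonal matrix $\Psi$, the *$\Psi$-fit* is the element of $\mathcal U_L$ with coefficients
$$(X^T\Psi X)^{-1}X^T\Psi\,\mathbf H .$$
This is the form of the input side update in [4]. There, $\Psi$ is the kernel of the regression error. Here it is the kernel of the current value of $u$, which favors samples near the boundary of the node.

---

**Algorithm 1** Constructive cascade training

**Input:** number of nodes $n$, batch sizes $N_0,N_1$, initial width $h_0$, number of rounds $J$. Every batch is new.

**For** $L=1:n$

- Step 1: Let $u$ be the $I$-fit on $N_0$ samples.
- Step 2: **For** $j=0:J-1$
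  - Let $\nu$ be a median of $|u|$ on $N_1$ samples.
  - Replace $u$ by the $\Psi$-fit on $N_1$ samples, where $\Psi_{ii}=K\big(u(x_i)/(2^{-j}h_0\nu)\big)$.
- Step 3: Set $g_L=\operatorname{sgn}u$. Choose $\beta_L\in2^{-J}\mathbb Z\cap[-1,1]$ to maximize $\hat V(f_{L-1}+\beta g_L)$ on $N_1$ samples.

**End**

---

**Theorem 4.** *Let the model, $\rho$, $\varepsilon$ and $\delta$ be as in Theorem 3. For a small absolute constant $c_1$, set*
$$h_0=c_1\lambda,\qquad N_0=\Big\lceil\frac{Cn(n+d)^2}{h_0^6\delta}\Big\rceil,\qquad J=\Big\lceil\log_2\frac{n}{\min\{\varepsilon,\delta/(8nN_0)\}}\Big\rceil,\qquad N_1=8^JN_0 .$$
*With probability at least $1-\delta$, the output of Algorithm 1 $\varepsilon$-recovers $f$ and satisfies (4). The numbers of samples, real arithmetic operations and kernel evaluations are polynomial in $n,d,1/\lambda,1/\varepsilon$ and $1/\delta$.*

**Remark 2.** The algorithm combines three known ideas. The first batch is small enough to miss $B$, as in subsample starts for robust regression [16]. The shrinking window follows the localization method of [17]. The Gaussian weights make the relevant regressor nearly Gaussian, so least squares finds the correct direction despite the nonlinearity $m$, as observed by Brillinger [18].

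## 5. Comparison with Shallower Networks

A *$(D,S)$-network* has $D$ hidden layers, at most $S$ hidden nodes and an affine output. Weights and skip connections are unrestricted. Each activation is affine on both sides of one breakpoint, as threshold and ReLU nodes are.

**Theorem 5.** *In Definition 1, let $a_1=\dots=a_n=a$. Put $k=\lceil D\log_2(S+1)+\log_2n\rceil$, and suppose that $k\le n-2$. Every $(D,S)$-network $p$ satisfies*
$$E_0(p-f)^2\ge\Big(1-\frac{k+2}{n}\Big)E_0f^2,\qquad P_0(|p-f|<a)\le\frac1n+\frac{2}{\sqrt{n-k}} .$$

The proof starts from the counting of affine pieces in [5]. The second inequality shows that the error is spread over almost all inputs. It therefore cannot be dismissed as a small set of outliers.

**Corollary 1.** *Let $\rho=0$, $a_j=\sqrt\alpha/(8n)$ and $0<\eta<1$. In time polynomial in $n,d,1/\alpha,1/\eta$ and $1/\delta$, counted as in Theorem 4, Algorithm 1 returns an $n$-node network with $E_0(f_n-f)^2\le\eta E_0f^2$, with probability at least $1-\delta$. Every $(D,S)$-network with $S\le n^{O(1)}$ and $D=o(n/\log n)$ has $E_0(p-f)^2\ge(1-o(1))E_0f^2$.*

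**Proof.** Take $\lambda=\alpha^{3/2}/(40n)$. Recovery gives $|f_n-f|\le1$ everywhere and $E_0(f_n-f)^2\le25n\varepsilon/\alpha+\varepsilon$. Since $E_0f^2=\alpha/(64n)$, an inverse-polynomial $\varepsilon$ suffices. The second assertion is Theorem 5 with $k=o(n)$. $\square$

**Remark 3.** The trade-off in Theorem 5 is nearly attained by bit extraction [19]. The digits $r_j,\dots,r_{j+w-1}$ are step functions of $s_j$ whose jumps lie among $2^w-1$ common points. Hence $D$ layers of $2^w-1$ threshold nodes compute $Dw$ digits.

## 6. Conclusions

We proved that greedy correntropy training with frozen threshold nodes learns a family of deep targets from polynomially many samples, and that a least squares variant does so in polynomial time. For equal weights, the resulting networks cannot be replaced by threshold or ReLU networks of polynomial size and depth $o(n/\log n)$. No earlier node needs to be corrected, because the cascade connections let each new node supply the missing precision.

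The result is a separation for a specific family, and it does not say that every deep target can be learned greedily. The polynomial exponents are large, and the least squares systems can be exponentially ill-conditioned in the original coordinates. Training with smooth nodes, weights of arbitrary sign, and features far from uniform remain open.

## Appendix A

### Appendix A.1. Proof of Lemma 1

Given $R$, the derivative of $E_UK(t+RU)$ is $-e^{-(t^2+R^2)/2}\sinh(Rt)/R$, interpreted as a limit when $R=0$. Hence $\kappa$ is even and non-increasing on $[0,\infty)$. Differentiating again and using $\sinh w/w\le\cosh w$ gives
$$-\kappa''(t)\ge\alpha e^{-t^2/2}(1-t^2)\ge\alpha\big(1-\tfrac32t^2\big),\qquad|t|\le1.\tag{A1}$$

The function $T$ is odd, and $T'(t)=-\frac12\int_{t-1/4}^{t+1/4}\kappa''$. Since $|K''|\le1$ and $|K^{(4)}|\le3$, we have $|T'|\le\frac14$ and $|T'''|\le\frac34$. By (A1), $T'(0)\ge29\alpha/128$. As $T'$ is even, $|T'(t)-T'(0)|\le3\alpha/128$ for $|t|\le\sqrt\alpha/4$. Thus, for $\ell_0=T'(0)-3\alpha/128\ge\alpha/5$,
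$$\ell_0\le T'(t)\le\tfrac32\ell_0,\qquad|t|\le\sqrt\alpha/4 .$$
All arguments of $T$ in the rest of this proof lie in this range.

Set $F_{n+1}=0$ and $a_{n+1}=0$. Each $F_L$ is odd almost everywhere, and $F_L(t)=a_L+F_{L+1}(1-2t)$ on $[0,1]$. We show by downward induction that, for $-1\le t\le1$,
$$\int_t^1T(F_L)\ge0,\qquad\int_t^1T(F_L-a_L)\le0.\tag{A2}$$
This is clear for $L=n+1$. On a symmetric interval, $T(F_L)$ integrates to zero and $T(F_L-a_L)\le T(F_L)$. It is therefore enough to treat $t\ge0$. In that case, oddness and $a_L\ge a_{L+1}$ give
$$\int_t^1T(F_L)=\frac12\int_{2t-1}^1T(a_L-F_{L+1})\ge-\frac12\int_{2t-1}^1T(F_{L+1}-a_{L+1})\ge0,$$
$$\int_t^1T(F_L-a_L)=-\frac12\int_{2t-1}^1T(F_{L+1})\le0 .$$
This proves (A2). Its first inequality gives $\Lambda(t)\le\Lambda(1)$.

For $0\le t\le1$, we have $\Lambda(t)=\frac12\int_{1-2t}^1T(a_L+F_{L+1})$, and
$$T(F_{L+1})+\ell_0a_L\le T(a_L+F_{L+1})\le T(F_{L+1}-a_{L+1})+3\ell_0a_L .$$
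Integrating and applying (A2) proves the lemma with $\ell=\ell_0a_L$. $\square$

### Appendix A.2. Proof of Lemma 2

Fix $v$ and the signs in $q$, and substitute these signs for the earlier nodes in each $u_j$. Each condition on $\operatorname{sgn}u_j$ is then a linear inequality in $s$, so the admissible values of $s$ form an interval. On it, $\hat s$ is affine in $s$ with slope $(-2)^{L-1}$. Change variables and sum over the $2^{L-1}$ sign patterns. The Jacobian $2^{-(L-1)}$ is the probability of each pattern, which gives (3).

If $|\hat s_{j+1}|<1$, then $\hat s_j=(g_j-\hat s_{j+1})/2$ has sign $g_j$ and modulus less than one. Hence $|\hat s|<1$ implies $g_j=\operatorname{sgn}\hat s_j$ for all $j<L$. Forward induction then gives $\hat s_j=s_j$ and $g_j=r_j$. Conversely, outside $B$ we have $|\hat s|=|s_L|\le1$.

It follows from (3) that both $I_q\setminus[-1,1]$ and $[-1,1]\setminus I_q$ have expected length $2b$. An interval that misses a point of $[-\frac12,\frac12]$ misses a part of $[-1,1]$ of length at least $\frac12$. Therefore $q$ is bad with probability at most $4b$. $\square$

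### Appendix A.3. Estimates Common to Theorems 3 and 4

Put $h_0=c_1\lambda$. We choose $c_1$ sufficiently small first, and then $c_0$ sufficiently small in terms of $c_1$.

We have $E_q\,qq^T=I$, and Minkowski's inequality gives $\|z\cdot q\|_4\le3|z|$. By the Paley–Zygmund inequality, $|z\cdot q|\ge|z|/2$ with probability at least $1/144$. Hence
$$E_q|z\cdot q|\ge\frac{|z|}{288},\qquad E_q\min\{1,|z\cdot q|\}\ge\frac{\min\{1,|z|\}}{288}.\tag{A3}$$

By Definition 2, $\omega E[K(y-t)\mid x]$ is within $2\rho$ of $\kappa(f-t)$. Thus $\bar H=\omega E[H\mid x]$ is within $2\rho$ of $T(f-f_{L-1})$, and
$$|\bar H|\le1\ \text{ everywhere},\qquad|\bar H-m(\hat s)|\le\theta\ \text{ outside }B.\tag{A4}$$

**Lemma A1.** *Suppose that, for each $L\le n$ at which $b\le\varepsilon$ and $\theta\le h_0^3$, training has the following two properties:*

*(a) $u_L$ has an offset with $|z|\le\varepsilon/n$;*

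*(b) $V(f_{L-1}+\beta_Lg_L)\ge V(f_{L-1}+a_Lg_L)-3\varepsilon$.*

*Then the network $\varepsilon$-recovers $f$ and satisfies (4).*

**Proof.** We show inductively that, after $L$ nodes, the error set has probability at most $L\varepsilon/n$ and the output weights satisfy Definition 3. Assume this after $L-1$ nodes. Since $n/\sqrt\alpha\le1/(8a_n)\le1/\lambda$,
$$\theta\le2c_0\lambda^8+5\sqrt{2c_0}\,\lambda^3\le h_0^3,\qquad b\le\varepsilon\le h_0^6.\tag{A5}$$
So (a) and (b) hold. Outside $B$, the node $g_L$ differs from $r_L$ only when $s_L$ lies between $0$ and $z\cdot q$. This adds at most $|z|/2\le\varepsilon/n$ to the probability of the error set.

Let $Y=\sum_{j<L}(a_j-\beta_j)r_j+\sum_{j>L}a_jr_j$ and $\Gamma(t)=E_0\kappa(Y+t)$. The variable $Y$ is symmetric, independent of $r_L$ and bounded by $1/4$. For all $\beta$,
$$|V(f_{L-1}+\beta g_L)-\Gamma(\beta-a_L)|\le2\rho+\varepsilon .$$
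The function $\Gamma$ is even and non-increasing on $[\frac14,\infty)$. By (A1), $\Gamma''\le-\alpha/2$ on $[-\frac14,\frac14]$. With $t=\beta_L-a_L$, property (b) therefore gives
$$\tfrac\alpha4\min\{t^2,\tfrac1{16}\}\le\Gamma(0)-\Gamma(t)\le5(\rho+\varepsilon).$$
The right side is less than $\alpha/64$, so $|t|\le5\sqrt{(\rho+\varepsilon)/\alpha}$. This completes the induction.

Finally, $V_{\max}\le\kappa(0)+2\rho$ and $\kappa(t)\ge\kappa(0)-t^2/2$. Hence
$$V_{\max}-V(f_n)\le4\rho+\varepsilon+\tfrac12\sum_j(\beta_j-a_j)^2,$$
which implies (4). $\square$

### Appendix A.4. Proof of Theorem 3

**Step 1: Passing to the population.** Given the earlier nodes, a node has at most $(N+1)^{n+d}$ sign patterns on $N$ points. Given all nodes, the set $\{|y-p(x)|<t\}$ is an intersection of two halfspaces in the variables $(y,g_1,\dots,g_n)$. As $p$ ranges over all cascades with at most $n$ nodes, these sets cut out at most $(N+1)^{Cn(n+d)}$ subsets.

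The kernel is an average of indicators of symmetric intervals. By Theorem 1, with probability at least $1-\delta$, we have $|\hat V(p)-V(p)|\le\tau$ for all such $p$. On this event, both problems (1) are solved for $V$ up to $3\tau$. This gives property (b) of Lemma A1. With $g^\circ=\operatorname{sgn}\hat s$, it also gives
$$E[H(g^\circ-g_L)]\le3\tau.\tag{A6}$$
It remains to prove (a) under the bounds (A5).

**Step 2: A rough bound on the offset.** By Lemma 2 and (A4), every function $g(t,q)$ bounded by one satisfies
$$\Big|E[Hg(\hat s,\hat q)]-E_q\,\frac12\int m(t)g(t,q)\,dt\Big|\le\theta+2b.\tag{A7}$$
For every real $Z$,
$$\frac12\int m(t)\operatorname{sgn}(t-Z)\,dt=\Lambda(1)-\Lambda(Z)\ge0 .$$
If the coefficient of $\hat s$ in $u_L$ were zero or negative, the integral term in (A7) would be at most zero for $g_L$. For $g^\circ$, it equals $\Lambda(1)\ge\lambda$. This contradicts (A6), because $2\theta+4b+3\tau\le9h_0^3<\lambda$.

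Thus $u_L$ has an offset $z$. Put $Z=z\cdot q$. Lemma 1, (A6) and (A7) yield
$$\lambda E_q\min\{1,|Z|\}\le E_q\Lambda(Z)\le9h_0^3 .$$
By (A3), $|z|\le h_0$ when $c_1$ is small.

**Step 3: A bound free of the frozen errors.** The nodes $g^\circ$ and $g_L$ differ only when $\hat s$ lies between $0$ and $z\cdot\hat q$. By (3), with an oriented integral,
$$E[H(g^\circ-g_L)]=E_q\int_0^Z\mathbf 1_{I_q}(t)\,\bar H(x(t,q))\,dt .$$
If $q$ is good and $|Z|\le\frac12$, the inner integral is at least $\Lambda(Z)-\theta|Z|\ge\lambda|Z|/2$. In all other cases it is at least $-|Z|$, and these cases have probability at most $4b+4|z|^2\le8h_0^2$. The Cauchy–Schwarz inequality, (A3) and (A6) give
$$3\tau\ge\frac\lambda2E_q|Z|-2|z|\sqrt{8h_0^2}\ge|z|\Big(\frac{\lambda}{576}-6c_1\lambda\Big)\ge\frac{\lambda|z|}{1152}.$$
Hence $|z|\le3456\,\tau/\lambda\le\varepsilon/n$. This bound involves neither $b$ nor $\theta$. Lemma A1 completes the proof. $\square$

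### Appendix A.5. Proof of Theorem 4

Replace $\varepsilon$ by $\min\{\varepsilon,\delta/(8nN_0)\}$, which only strengthens the conclusion. Then $2^{-J}\le\varepsilon/n$. Fix a node, condition on all earlier batches, and assume (A5). We verify (a) and (b) of Lemma A1 with failure probability at most $\delta/n$. A least squares fit is unchanged by an invertible linear change of the regressors, so each step may be analyzed in a convenient basis.

**Step 1: The initial fit.** The batch meets $B$ with probability at most $2N_0\varepsilon\le\delta/(4n)$. If it does not, the fit is unchanged when each sample receives the weight $\mathbf 1_{B^c}$.

Use the regressors $\Phi=(\sqrt3\,\hat s,\hat q)$. Outside $B$, they equal $(\sqrt3\,s_L,q)$. Under $P_0$, the latter vector has identity second moment and bounded fourth moments in every unit direction. By (A4), (A5) and the Cauchy–Schwarz inequality, in operator and Euclidean norm respectively,
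$$E[\mathbf 1_{B^c}\Phi\Phi^T]=I+O(h_0^3),\qquad E[\mathbf 1_{B^c}H\Phi]=(\sqrt3\,\mu,0)+O(h_0^3).$$
Here $\mu\le1$, and Lemma 1 gives
$$\mu=\int_0^1t\,m(t)\,dt=\int_0^1(\Lambda(1)-\Lambda(t))\,dt\ge\int_0^{1/3}\ell(1-3t)\,dt\ge\frac\lambda6 .$$

The sample versions of the two moments have total mean square error at most $C(n+d)^2/N_0$. By Chebyshev's inequality, both errors are at most $h_0^3$, except with probability $\delta/(4n)$. The fitted coefficients are then $(\sqrt3\,\mu,0)+O(h_0^3)$. Thus $u$ has an offset with $|z|\le Ch_0^3/\lambda\le h_0^2$.

**Step 2: Each round halves the bound on the offset.** Put $h_j=2^{-j}h_0$. Suppose that, before round $j$, we have $u=\gamma(\hat s-z\cdot\hat q)$ with $\gamma>0$ and $|z|\le h_0h_j$. We show that the new offset has norm at most $h_0h_{j+1}$.

*The width.* Outside an event of $P_0$-probability $b+400|z|^2$, we have $|u/\gamma-s_L|\le1/20$. Hence each of the events $|u|<\gamma/4$ and $|u|>\gamma$ has probability at most $2/5$ under the data law. By Hoeffding's inequality, $\nu\in[\gamma/4,\gamma]$, except with probability $2e^{-N_1/50}\le\delta/(8nJ)$. The weights are then $K(\chi)$, where
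$$\chi=\frac{\hat s-z\cdot\hat q}{h},\qquad h\in[h_j/4,h_j],\qquad\frac{|z|}{h}\le4h_0 .$$

*The population moments.* Use the regressors $\Phi=(\chi,\hat q)$ and the rescaled weight $W=2\phi(\chi)/h$, where $\phi$ is the standard normal density. Let $G$ be standard normal and independent of $q$. Put $Z=z\cdot q$ and $t=Z+hG$. Formula (3) becomes
$$E_0[W\Theta(x)]=E_{q,G}\big[\mathbf 1_{I_q}(t)\,\Theta(x(t,q))\big],\tag{A8}$$
and $\Phi(x(t,q))=(G,q)$. This vector also has identity second moment and bounded fourth moments in every unit direction.

The event that $q$ is bad or $|t|>\frac12$ has probability at most $4b+16E\,t^4\le Ch_0^4$. Outside this event, $t\in I_q$ and $x(t,q)\notin B$. Therefore (A4), (A5) and the Cauchy–Schwarz inequality give
$$E[W\Phi\Phi^T]=I+O(h_0^2),\qquad E[WH\Phi]=E_{q,G}\big[m(Z+hG)\,(G,q)\big]+O(h_0^2).\tag{A9}$$

Let $M(w)=E_G\,m(h(w+G))$. This is an odd function, and its first three derivatives are bounded by absolute constants because $|m|\le1$. Also $M'(w)=E_G[m(h(w+G))G]$. Since $M(0)=M''(0)=0$,
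$$M'(w)=M'(0)+O(w^2),\qquad M(w)=M'(0)w+O(w^2).$$
Using $E_q[Zq]=z$ and $\|Z/h\|_4\le12h_0$, we obtain
$$E_{q,G}\big[m(Z+hG)\,(G,q)\big]=\big(E_qM'(Z/h),\ E_q[M(Z/h)q]\big)=M'(0)\,(1,z/h)+O(h_0^2).\tag{A10}$$

*The slope.* We may assume $h\le1/4$. Integration by parts and Lemma 1 give
$$M'(0)=\frac2h\int_0^\infty\Lambda(hw)(w^2-1)\phi(w)\,dw\ge2\ell\Big[\int_1^4w(w^2-1)\phi(w)\,dw-3\int_0^1w(1-w^2)\phi(w)\,dw\Big].$$
An antiderivative of $w(w^2-1)\phi(w)$ is $-(w^2+1)\phi(w)$. The two integrals are therefore $2\phi(1)-17\phi(4)>0.48$ and $2\phi(1)-\phi(0)<0.09$. Hence $M'(0)\ge\lambda/3$.

*The sample.* Since $W\le1/h$, formula (A8) shows that the sample versions of the moments in (A9) have total mean square error at most $C(n+d)^2/(hN_1)$. Both errors are at most $h_0^2$, except with probability $\delta/(8nJ)$. By (A9) and (A10), the fitted coefficients are then
$$M'(0)\,(1,z/h)+(e_0,e),\qquad|e_0|+|e|\le Ch_0^2 .$$
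The new function is
$$\frac{M'(0)+e_0}{h}\,\hat s+\Big(e-\frac{e_0z}{h}\Big)\cdot\hat q .$$
Its coefficient of $\hat s$ is at least $\lambda/(6h)$. Its offset therefore has norm at most $Chh_0^2/\lambda\le Cc_1h_0h_j\le h_0h_{j+1}$.

After $J$ rounds, $|z|\le h_0^22^{-J}\le\varepsilon/n$. This is (a), and the rounds together fail with probability at most $\delta/(4n)$.

**Step 3: The output weight.** By Hoeffding's inequality, $|\hat V-V|\le\varepsilon$ at all $2^{J+1}+1$ grid points, except with probability $\delta/(4n)$. One grid point is within $\varepsilon$ of $a_L$, and $V(f_{L-1}+\beta g_L)$ is 1-Lipschitz in $\beta$. This gives (b).

A union bound over the nodes and Lemma A1 prove recovery and (4). The algorithm solves $n(J+1)$ linear systems of size at most $n+d$ and performs $n$ grid searches. Since $2^J\le2n/\varepsilon$, all batch sizes and operation counts are polynomial. $\square$

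### Appendix A.6. Proof of Theorem 5

Fix $v$ and regard the network as a function of $s$. On an interval where all earlier nodes are affine, each node of the next layer adds at most one breakpoint. Hence $p$ has at most $(S+1)^D$ affine pieces, apart from finitely many points.

The signs $r_1,\dots,r_k$ divide $[-1,1]$ into $2^k$ equal intervals. At most a fraction $(S+1)^D2^{-k}\le1/n$ of them contain a breakpoint in their interior. On each of the others, $p$ is affine in
$$s_{k+1}=-\sum_{i\ge1}(-2)^{-i}r_{k+i},$$
and $f$ is a constant plus $a\sum_{i=1}^{n-k}r_{k+i}$.

On such an interval, $f$ has variance $(n-k)a^2$. The variable $s_{k+1}$ has variance $1/3$, and its covariance with $f$ lies in $[0,a/2]$. Every affine fit therefore has mean square error at least $(n-k-\frac34)a^2$. Averaging over the intervals and over $v$ gives
$$E_0(p-f)^2\ge\big(1-\tfrac1n\big)(n-k-1)a^2\ge(n-k-2)a^2 .$$
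Since $E_0f^2=na^2$, this is the first inequality.

On the same interval, the coefficient of $r_{k+i}$ in $p-f$ is $\gamma(-2)^{-i}-a$ for $i\le n-k$, where $\gamma$ is a constant. For one parity of $i$, it is at most $-a$. There are at least $\lfloor(n-k)/2\rfloor\ge(n-k)/4$ such indices. Conditioning on all other signs and applying Theorem 2 bounds the conditional probability of $|p-f|<a$ by $2/\sqrt{n-k}$. Adding the fraction $1/n$ of exceptional intervals proves the second inequality. $\square$
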